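\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Req}{R_{\rm e}}
\def\QED{\hfill$\Box$}

\begin{document}

\title{A Corrected Rate-Equivocation Region for Secure Cooperative
Communication, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite memoryless wire-tap channel with an independent helping
interferer is considered, with stochastic encoders and normalized
equivocation. Marina, Yagi and Poor stated an achievable
rate-equivocation region for this channel. Under the standard definition
of achievability their theorem is false: on a deterministic channel with
three input bits, their region contains the pair $(2,1)$, while rate and
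equivocation cannot add up to more than $2$. The theorem becomes true
once a single sum-rate constraint is added, and on that channel the
corrected region is exactly the capacity-equivocation region. The proof is
short and self-contained. It absorbs the helper into the channel, and
then needs one code and one lemma on random codebooks. It also gives the
entire original region if the rate condition is read in the one-sided
form in which it was printed, which only bounds the code rate from above.
\end{abstract}

\begin{IEEEkeywords}
Wire-tap channel, helping interferer, rate-equivocation region,
random coding, superposition coding, counterexample.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper corrects, and proves in a simple way, an inner
bound for secret communication assisted by a second sender. The trade-off
between rate and equivocation for a single sender was found by Wyner
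\cite{Wyner} for degraded channels and by Csisz\'ar and K\"orner \cite{CK}
in general. Lai and El Gamal \cite{LE} showed that a helper can raise the
equivocation by sending a dummy codeword which the receiver decodes. Tang
et al.\ \cite{TLSP} let the dummy codebook have any rate, decodable or
not. Marina, Yagi and Poor \cite{MYP} then combined the helper of
\cite{LE} with the superposition code of \cite{CK}. Their main theorem
\cite[Theorem~1]{MYP} asserts that a certain region $\mathcal C^*$ is
achievable. A related combination appears in the later work of Dai et al.\
\cite[Theorem~3]{DYM}, where the dummy rate is low enough for the helper's
codeword to be decoded first.

With the standard definition of achievability, the theorem of \cite{MYP}
cannot be proved as stated, because it is false. We give a counterexample
and prove the theorem with one added constraint on the sum of the message
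rate and the dummy rate. The bound on the equivocation is unchanged. The
corrected region still contains that of \cite{LE}, sometimes strictly. We
know of no earlier correction.

The argument in \cite{MYP} uses two coding schemes, several cases,
Fourier-Motzkin elimination and two entropy expansions taken from
\cite{LE}. Ours rests on one fact: a random codebook of rate $R$, used on a
channel with mutual information $I$, conveys $\min\{R,I\}$ bits per symbol.
Applied to the helper's codebook, this evaluates the single-user channel
that the sender sees. Applied to the sender's codebook, it evaluates the
equivocation. The fact is known: see Bandemer, El Gamal and Kim
\cite[Lemma~1]{BEK}, who use it in a converse for random codes, and Chia and
El Gamal \cite[Lemma~1]{CE}, who use a one-sided version for secrecy. We
include its short proof. Treating another user's code as part of a block
channel is also an old device, familiar from multi-letter capacity formulas
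\cite{Ahlswede}, and the sender's code is essentially that of \cite{CK}.
No coding theorem is assumed. Beyond the basic properties of entropy, we
use only the weak law of large numbers and the inequalities of Markov and
Fano.

Section~\ref{sec:prelim} fixes the model and recalls the earlier regions.
Section~\ref{sec:main} states the corrected region, and
Section~\ref{sec:counter} shows that a correction is needed.
Section~\ref{sec:note} comments on the other conclusions of \cite{MYP}, and
Section~\ref{sec:concl} closes the paper. The two propositions are proved
in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Wire-Tap Channel with a Helper}

The channel $P(y,z|x_1,x_2)$ is memoryless and all alphabets are finite. The
sender chooses $X_1$, the helper chooses $X_2$, the receiver sees $Y$ and the
eavesdropper sees $Z$. Logarithms are binary and $[x]^+=\max\{x,0\}$.

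In a code of length $N$, the message $W_1$ is uniform on $M_1$ values, and
$X_1^N$ is drawn from a conditional probability mass function (PMF) given
$W_1$. The helper draws $X_2^N$ from a fixed PMF, independently of
$(W_1,X_1^N)$. The receiver estimates $W_1$ from $Y^N$, and errs with
probability $P_{\rm e}^{(N)}$. The code is known to everyone.

\begin{definition}\label{def:ach}
A pair $(R_1,\Req)$ is \emph{achievable} if, for each $\epsilon>0$ and all
large $N$, some code of length $N$ satisfies
\[
\Big|\frac1N\log M_1-R_1\Big|\le\epsilon,\qquad
P_{\rm e}^{(N)}\le\epsilon,\qquad
\frac1N H(W_1|Z^N)\ge\Req-\epsilon .
\]
\end{definition}

The nonnegative achievable pairs form the \emph{capacity-equivocation
region}. It is closed by definition and convex by time-sharing, and
lowering $\Req$ preserves achievability.

\begin{remark}\label{rem:def}
The wording of \cite{MYP} departs from this standard model in two places.
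First, the encoders are called deterministic there, although the scheme
randomizes them. We allow randomization, as in \cite{CK,LE,TLSP}. Second,
the rate condition in \cite[Definition~1]{MYP} is printed as
\begin{equation}\label{eq:onesided}
\frac1N\log M_1\le R_1+\epsilon .
\end{equation}
This is evidently a misprint for the opposite bound
$\frac1N\log M_1\ge R_1-\epsilon$, since under (\ref{eq:onesided}) a code
with one message achieves $(R_1,0)$ for every $R_1\ge0$. Our counterexample
uses only the opposite bound, and it covers deterministic encoders too.
The literal condition (\ref{eq:onesided}) is treated in
Theorem~\ref{th:main}(iii).
\end{remark}

\subsection{Earlier Rate-Equivocation Regions}

Throughout, $\pi$ denotes a PMF on finite alphabets of the form
\[
\pi=P_{Q_1}P_{U_1|Q_1}P_{U_2}P_{X_1|U_1}P_{X_2|U_2}P_{YZ|X_1X_2}.
\]
Following \cite{MYP}, put
\[
R_1'=I(U_1;Y|U_2Q_1),\qquad R_2'=\min\{I(U_2;Y|Q_1),\,I(U_2;Z|U_1)\},
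\]
and let $\mathcal C(\pi)$ be the set of pairs with
$0\le\Req\le R_1\le\alpha$ and $\Req\le[\beta]^+$, where
\begin{align}
\alpha&=R_1'+\min\{I(Q_1;Y|U_2),\,I(Q_1;Z|U_2)\},\label{eq:alpha}\\
\beta&=R_1'+R_2'-I(U_1;Z|U_2Q_1)
       -\min\{I(U_2;Y|Q_1),\,I(U_2;Z|Q_1)\}.\label{eq:beta}
\end{align}
In \cite[eq.~(5)]{MYP}, $\beta$ is written as a maximum of two terms. The two
forms agree because $I(U_1U_2;Z|Q_1)=I(U_2;Z|Q_1)+I(U_1;Z|U_2Q_1)$. Let
$\mathcal C^*$ be the convex hull of $\bigcup_\pi\mathcal C(\pi)$. The claim
of \cite[Theorem~1]{MYP} is that every pair in $\mathcal C^*$ is achievable.

Restricting to constant $Q_1$ gives, up to closure, the region of Lai and
El Gamal \cite[Theorem~3]{LE}. Without a helper, the capacity-equivocation
region \cite{CK} is the union over $\pi$ of the sets
\begin{equation}\label{eq:CK}
0\le\Req\le R_1\le I(U_1;Y),\qquad
\Req\le[I(U_1;Y|Q_1)-I(U_1;Z|Q_1)]^+ .
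\end{equation}
These two results serve here only for comparison.

\section{Corrected Rate-Equivocation Region}\label{sec:main}

We keep the helper's dummy rate $R_2\ge0$ as a free parameter. For
$V\in\{Y,Z\}$, and for $T$ equal to $Q_1$ or to a constant, define
\begin{equation}\label{eq:Phi}
\Phi(V|T)=I(U_1;V|U_2T)+\min\{R_2,I(U_2;V|T)\}-\min\{R_2,I(U_2;V|U_1)\}.
\end{equation}
We write $\Phi(V)$ when $T$ is constant. By (\ref{eq:limit}) below,
$\Phi(V|T)$ is the information per symbol that $V$ carries about $U_1$, given
$T$, when the helper uses a random codebook of rate $R_2$. In particular it
is nonnegative.

\begin{proposition}\label{prop:main}
For every $\pi$ and every $R_2\ge0$, all pairs satisfying
\begin{equation}\label{eq:region}
0\le\Req\le R_1\le\Phi(Y),\qquad
\Req\le[\Phi(Y|Q_1)-\Phi(Z|Q_1)]^+
\end{equation}
are achievable.
\end{proposition}

{\it Proof:} See Appendix~\ref{app:ach}. \QED

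Thus (\ref{eq:region}) is the single-user region (\ref{eq:CK}) with $\Phi$ in
place of mutual information. To compare it with $\mathcal C(\pi)$, take
$R_2=R_2'$. Since $U_2$ is independent of $(Q_1,U_1)$ and
$Q_1\to U_1\to(U_2,V)$ is a Markov chain,
\begin{equation}\label{eq:order}
I(U_2;V|Q_1)\le I(U_2;V|U_1Q_1)=I(U_2;V|U_1),\qquad V\in\{Y,Z\}.
\end{equation}
Hence $R_2'$ is at most each of $I(U_2;Y|Q_1)$, $I(U_2;Y|U_1)$ and
$I(U_2;Z|U_1)$, and
\[
\min\{R_2',I(U_2;Z|Q_1)\}=\min\{I(U_2;Y|Q_1),I(U_2;Z|Q_1)\}.
\]
Substituting in (\ref{eq:Phi}) gives, for $R_2=R_2'$,
\begin{align}
\Phi(Y)&=\min\{I(U_1;Y|U_2),\ I(U_1U_2;Y)-R_2'\},\label{eq:eval1}\\
\Phi(Y|Q_1)&=R_1',\qquad \Phi(Z|Q_1)=R_1'-\beta .\label{eq:eval2}
\end{align}
The equivocation bound in (\ref{eq:region}) is therefore exactly that of
\cite{MYP}. The second term of the minimum in (\ref{eq:eval1}) is the
constraint missing there. This leads to the main result.

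\begin{theorem}\label{th:main}
For every finite memoryless wire-tap channel with a helper, with stochastic
encoders allowed, the following hold.
\begin{itemize}
\item[(i)] For every $\pi$, each pair $(R_1,\Req)\in\mathcal C(\pi)$ with
\begin{equation}\label{eq:sum}
R_1+R_2'\le I(U_1U_2;Y)
\end{equation}
is achievable, and so is every convex combination of such pairs.
\item[(ii)] In particular, $\mathcal C^*$ becomes achievable when
$I(Q_1;Y|U_2)$ is replaced by $I(Q_1;Y)$ in (\ref{eq:alpha}).
\item[(iii)] For every $(R_1,\Req)$ in the unmodified region $\mathcal C^*$,
the pair $(\Req,\Req)$ is achievable. Consequently all of $\mathcal C^*$ is
achievable if the rate condition is taken to be (\ref{eq:onesided}).
\end{itemize}
\end{theorem}

{\it Proof:} We have $\alpha\le R_1'+I(Q_1;Y|U_2)=I(U_1;Y|U_2)$. By
(\ref{eq:eval1}) and (\ref{eq:eval2}), a pair as in (i) thus satisfies
(\ref{eq:region}) with $R_2=R_2'$. Proposition~\ref{prop:main} and convexity
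give (i).

The chain rule gives
\[
I(U_1U_2;Y)=I(Q_1;Y)+I(U_2;Y|Q_1)+R_1'\ \ge\ I(Q_1;Y)+R_2'+R_1' ,
\]
so (\ref{eq:sum}) holds whenever $R_1\le R_1'+I(Q_1;Y)$. Also
$I(Q_1;Y)\le I(Q_1;Y|U_2)$, because $Q_1$ and $U_2$ are independent. Hence
(ii) follows from (i).

Finally, let $(R_1,\Req)\in\mathcal C(\pi)$. As $\Phi(Z|Q_1)\ge0$,
(\ref{eq:eval2}) shows that $\Req\le[\beta]^+\le R_1'$. So $(\Req,\Req)$ lies
in $\mathcal C(\pi)$ and satisfies (\ref{eq:sum}), and it is achievable by
(i). Convexity extends this to $\mathcal C^*$. Since $\Req\le R_1$, the codes
that achieve $(\Req,\Req)$ satisfy (\ref{eq:onesided}). \QED

\section{A Counterexample to the Original Region}\label{sec:counter}

Let the sender's input be a pair of bits $X_1=(X',X'')$, let $X_2$ be one bit,
and let
\begin{equation}\label{eq:example}
Y=(X'\oplus X_2,\ X''),\qquad Z=(X',\ X''\oplus X_2).
\end{equation}
The helper can hide $X''$ from the eavesdropper, but in doing so it hides $X'$
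from the receiver.

\begin{proposition}\label{prop:counter}
The capacity-equivocation region of the channel (\ref{eq:example}) is
\begin{equation}\label{eq:triangle}
\{(R_1,\Req):\ 0\le\Req\le R_1,\ R_1+\Req\le2\},
\end{equation}
and Theorem~\ref{th:main}(i) gives all of it. However,
$(2,1)\in\mathcal C(\pi)$ for some $\pi$. Hence Proposition~1 and Theorem~1 of
\cite{MYP} are false under Definition~\ref{def:ach}.
\end{proposition}

{\it Proof:} See Appendix~\ref{app:counter}. \QED

The faulty step can be located. In \cite[eq.~(19)]{MYP}, the rate $R_{10}$ of
the $Q_1$-codebook may be as large as
$\min\{I(Q_1;Y|X_2),I(Q_1;Z|X_2)\}$. The reliability analysis needs
$R_{10}+R_2\le I(Q_1X_2;Y)$, and \cite[eq.~(24)]{MYP} obtains this by bounding
$R_{10}$ by the same minimum \emph{without} the conditioning on $X_2$. On the
channel (\ref{eq:example}), with uniform inputs and $Q_1=X'$, the scheme
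permits $R_{10}=R_2=1$, whereas $I(Q_1X_2;Y)=1$.

\section{A Note on Other Dummy Rates and on the Role of $Q_1$}\label{sec:note}

Two further choices of $R_2$ in Proposition~\ref{prop:main} recover other
regions of \cite{MYP}.
\begin{itemize}
\item[(1)] For $R_2=0$ we get $\Phi(V|T)=I(U_1;V|U_2T)$. Without a helper,
(\ref{eq:region}) is then the optimal region (\ref{eq:CK}). Moreover, if
$I(U_2;Y|Q_1)\le I(U_2;Z|Q_1)$, then (\ref{eq:order}) gives
$\beta=R_1'-I(U_1;Z|U_2Q_1)$. For such $\pi$ the whole of $\mathcal C(\pi)$ is
achievable, without (\ref{eq:sum}).
\item[(2)] For $R_2\ge H(U_2)$, the chain rule gives $\Phi(V|T)=I(U_1;V|T)$.
Then (\ref{eq:region}) is the additional region $\mathcal C_B$ of
\cite[Section~IV]{MYP}, in which the helper acts as noise. It needs no
separate scheme.
\end{itemize}
For constant $Q_1$, the optimization of $\Phi(Y)-\Phi(Z)$ over $R_2$ is the
one introduced by Tang et al.\ \cite[Theorem~1]{TLSP} for perfect secrecy.

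The conclusion of \cite{MYP} that $Q_1$ enlarges the region of \cite{LE} also
survives. Inclusion follows from Theorem~\ref{th:main}(ii) with constant
$Q_1$. To see that it can be strict, let the helper have no effect, and let
$Z=X'$ and $Y=(\tilde X',X'')$, where $\tilde X'$ is the bit $X'$ erased with
probability $1/2$. With $U_1=X_1$ uniform, $Q_1=X'$ and $U_2$ constant,
Theorem~\ref{th:main}(i) gives the pair $(3/2,1)$. On the other hand, for any
$U_1$, putting $t=I(U_1;Z)\le1$ we have
\[
I(U_1;Y)=\tfrac12I(U_1;X'X'')+\tfrac12I(U_1;X'')\le1+t/2 .
\]
With constant $Q_1$ we therefore have $R_1\le1+t/2$ and $\Req\le1-t/2$. So
$R_1+\Req\le2$ throughout the region of \cite{LE}.

\section{Conclusion}\label{sec:concl}

Under the standard definition, the region of \cite{MYP} is not achievable in
general, and one sum-rate constraint repairs it. The repaired region and the
region in which the helper acts as noise both come from a single-user code
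run over a channel that includes the helper. We do not claim that
Proposition~\ref{prop:main} is optimal for general channels.

\appendices

\section{Achievability of the Corrected Region}\label{app:ach}

\subsection{The Information Conveyed by a Random Codebook}

Let $(T,A,B)$ be random variables on finite sets, and let $k=k(n)$ be
nonnegative integers with $k/n\to R$. The \emph{$(T,A,B)$-ensemble of rate
$R$} is the following experiment. Draw $T^n$ i.i.d.\ from $P_T$. Given $T^n$,
draw words $A^n(j)$, $j\in\{0,1\}^k$, independently from
$\prod_iP_{A|T}(\cdot|T_i)$. Let $G$ consist of $T^n$ and these words. Pick $J$
uniformly and independently of $G$, and draw $B^n$ from
$\prod_iP_{B|AT}(\cdot|A_i(J),T_i)$.

Part (a) of the next lemma is Shannon's random coding theorem, with the
threshold decoder of \cite{Shannon}. For part (b), compare \cite{BEK,CE}.

\begin{lemma}\label{lem:rc}
Put $I_0=I(A;B|T)$. As $n\to\infty$:
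\begin{itemize}
\item[(a)] if $R<I_0$ (or, trivially, if $k=0$), then $J$ can be estimated from
$(B^n,G)$ with error probability tending to $0$;
\item[(b)] for every $R\ge0$, $\ \frac1nI(J;B^n|G)\to\min\{R,I_0\}$.
\end{itemize}
\end{lemma}

{\it Proof:} (a) Fix $\gamma$ with $R<\gamma<I_0$, and look for the unique $j$
such that
\[
L_j=\prod_{i=1}^n\frac{P_{B|AT}(B_i|A_i(j),T_i)}{P_{B|T}(B_i|T_i)}
>2^{n\gamma}.
\]
The triples $(T_i,A_i(J),B_i)$ are i.i.d.\ copies of $(T,A,B)$. So
$\frac1n\log L_J\to I_0$ in probability, and $J$ passes the test with
probability tending to $1$. A word that was not sent is independent of $B^n$
given $T^n$, so its $L_j$ has mean $1$. By Markov's inequality, some such word
passes with probability at most $2^{k-n\gamma}\to0$.

(b) The mutual information is at most $k$. It is also at most
$H(B^n|T^n)-H(B^n|JG)=nI_0$. This settles the case $\min\{R,I_0\}=0$.
Otherwise take $0<R'<\min\{R,I_0\}$ and write $J=(J',J'')$, where $J'$ has
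$\lfloor nR'\rfloor$ bits. The words with a given value of $J''$ form an
ensemble of rate $R'$. By (a) and Fano's inequality,
\[
I(J;B^n|G)\ \ge\ I(J';B^n|J''G)=nR'-o(n).
\]
Now let $R'$ increase to $\min\{R,I_0\}$. \QED

\subsection{Absorbing the Helper into the Channel}

Fix $\pi$ and $R_2$. Each user $t=1,2$ passes its symbols through $P_{X_t|U_t}$
using private randomness, so we may regard $U_1$ and $U_2$ as the channel
inputs.

For each $n$ we define a single-user memoryless \emph{block channel}. In one
use of it, the sender transmits a word $\bar U\in\mathcal U_1^n$. A fresh list
$D$ of $2^{\lfloor nR_2\rfloor}$ words of length $n$ is drawn, with all letters
i.i.d.\ from $P_{U_2}$. The helper transmits the word of $D$ selected by a
fresh, private, uniform index $K$. The two outputs are
\[
\bar Y=(Y^n,D),\qquad\bar Z=(Z^n,D).
\]
The lists are thus public. They will be frozen at the end of the proof.

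Let $(\bar Q,\bar U)=(Q_1^n,U_1^n)$ be i.i.d.\ from $P_{Q_1U_1}$, and let $V$
and $T$ be as in (\ref{eq:Phi}). The list $D$ is independent of
$(T^n,U_1^n)$. Expanding $I(U_1^nK;V^n|T^nD)$ in both orders therefore gives
\[
I(U_1^n;V^nD|T^n)
=I(U_1^n;V^n|KT^nD)+I(K;V^n|T^nD)-I(K;V^n|U_1^nT^nD).
\]
The first term on the right equals $nI(U_1;V|U_2T)$, because $(K,D)$ acts only
through the selected word, which is i.i.d.\ and independent of
$(T^n,U_1^n)$. The second term is the information conveyed in the
$(T,U_2,V)$-ensemble of rate $R_2$. The third is that conveyed in the
$((U_1,T),U_2,V)$-ensemble of rate $R_2$. Since
$I(U_2;V|U_1T)=I(U_2;V|U_1)$, Lemma~\ref{lem:rc}(b) yields
\begin{equation}\label{eq:limit}
\frac1nI(U_1^n;V^nD|T^n)\to\Phi(V|T).
\end{equation}
In particular, the numbers $a=I(\bar U;\bar Y)$, $b=I(\bar U;\bar Y|\bar Q)$ and
$c=I(\bar U;\bar Z|\bar Q)$ satisfy
\begin{equation}\label{eq:abc}
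a/n\to\Phi(Y),\qquad b/n\to\Phi(Y|Q_1),\qquad c/n\to\Phi(Z|Q_1).
\end{equation}
Also $I(\bar Q;\bar Y)=a-b$, as $\bar Q\to\bar U\to\bar Y$ is a Markov chain.

\subsection{Coding for the Block Channel}

Fix $n$, a number $\lambda\in(0,1)$, and a message rate $\rho$ with
$0\le\rho<\lambda a$. We use the block channel $m$ times and let $m\to\infty$.

\subsubsection{Codebook generation}
Put $k_0=\lfloor m\lambda(a-b)\rfloor$ and $k_1=\lfloor m\lambda b\rfloor$. Draw
independent centers $\bar Q^m(j_0)$, $j_0\in\{0,1\}^{k_0}$, with letters
i.i.d.\ from $P_{\bar Q}$. For each center, draw words $\bar U^m(j_0,j_1)$,
$j_1\in\{0,1\}^{k_1}$, by passing it independently through the memoryless
channel $P_{\bar U|\bar Q}$. Call the whole codebook $G$.

\subsubsection{Encoding}
The message $W_1$ is a string of $\lfloor m\rho\rfloor$ bits, and this number is
at most $k_1+k_0$ for large $m$. The sender appends private fair bits until the
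length is $k_1+k_0$. It calls the first $k_1$ bits $J_1$ and the rest $J_0$, and
transmits $\bar U^m(J_0,J_1)$.

\subsubsection{Decoding and analysis of reliability}
The centers, $J_0$ and $\bar Y^m$ form the
$(\text{constant},\bar Q,\bar Y)$-ensemble of rate $\lambda I(\bar Q;\bar Y)$.
Given $J_0$, the selected center, its words, $J_1$ and $\bar Y^m$ form the
$(\bar Q,\bar U,\bar Y)$-ensemble of rate $\lambda I(\bar U;\bar Y|\bar Q)$. By
Lemma~\ref{lem:rc}(a), the receiver can recover first $J_0$ and then $J_1$, and
hence $W_1$, with error probability $\delta_m\to0$.

\subsubsection{Analysis of equivocation}
Let $S$ consist of the message bits that lie in $J_1$. Its rate is
$\sigma=\min\{\rho,\lambda b\}$. It is a function of $W_1$, it is a function of
$J_1$, and it is independent of $(J_0,G)$. Hence
\[
H(W_1|\bar Z^mG)\ \ge\ H(S|\bar Z^mJ_0G)
=H(S)-I(J_1;\bar Z^m|J_0G)+I(J_1;\bar Z^m|SJ_0G).
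\]
Given $J_0$, the words that can be sent form the
$(\bar Q,\bar U,\bar Z)$-ensemble of rate $\lambda b$. Given $(S,J_0)$, they form
the one of rate $\lambda b-\sigma$. In each case the rest of $G$ is independent
of that ensemble given its center, and can be dropped from the conditioning. By
Lemma~\ref{lem:rc}(b),
\begin{equation}\label{eq:equiv}
\liminf_{m\to\infty}\frac1mH(W_1|\bar Z^mG)
\ \ge\ \sigma-c+\min\{\lambda b-\sigma,\,c\}
=\min\{\lambda b-c,\,\rho\}.
\end{equation}

\subsubsection{Selection of a code}
Let $\Gamma$ consist of $G$ and the helper's $m$ lists. It is independent of the
message and of the private randomness of both users. Each value of $\Gamma$ is
therefore a code of length $mn$ in the sense of Section~\ref{sec:prelim}.
Averaged over $\Gamma$, its error probability is $\delta_m$ and its equivocation
is $H(W_1|Z^{mn}\Gamma)=H(W_1|\bar Z^mG)$.

By Markov's inequality, the codes with error probability above
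$\sqrt{\delta_m}$ have total probability at most $\sqrt{\delta_m}$. They
contribute at most $m\rho\sqrt{\delta_m}=o(m)$ to the average equivocation. So
some code has error probability at most $\sqrt{\delta_m}$ and equivocation at
least $H(W_1|\bar Z^mG)-o(m)$. Lengths not divisible by $n$ are reached by
appending fewer than $n$ fixed input symbols. By (\ref{eq:equiv}), and since
equivocation is nonnegative, the pair
\begin{equation}\label{eq:pair}
\Big(\frac\rho n,\ \min\Big\{\frac\rho n,\frac{[\lambda b-c]^+}{n}\Big\}\Big)
\end{equation}
is achievable.

\subsubsection{Passage to the limit}
Let $0\le R_1<\Phi(Y)$, and take $\lambda<1$ with $R_1<\lambda\Phi(Y)$. By
(\ref{eq:abc}), the choice $\rho=nR_1$ is admissible for all large $n$. Let
$n\to\infty$ and then $\lambda\to1$ in (\ref{eq:pair}). The set of achievable
pairs is closed, so it contains
\[
\big(R_1,\ \min\{R_1,[\Phi(Y|Q_1)-\Phi(Z|Q_1)]^+\}\big).
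\]
The endpoint $R_1=\Phi(Y)$ follows by closedness if $\Phi(Y)>0$, and is the
trivial pair $(0,0)$ otherwise. Lowering $\Req$ gives the rest of
(\ref{eq:region}). This proves Proposition~\ref{prop:main}. \QED

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Consider any code for the channel (\ref{eq:example}). Given $X_1^N$, the
sequences $Y^N$ and $X_2^N$ determine each other, and $X_2^N$ is independent of
$(W_1,X_1^N)$. Thus $H(Y^N|W_1)\ge H(Y^N|W_1X_1^N)=H(X_2^N)$, and
\[
\log M_1=H(Y^N)-H(Y^N|W_1)+H(W_1|Y^N)\le2N-H(X_2^N)+H(W_1|Y^N).
\]
Moreover, $Y^N$ is a function of $(Z^N,X_2^N)$, so
\[
H(W_1|Z^N)\le H(X_2^N)+H(W_1|Z^NX_2^N)\le H(X_2^N)+H(W_1|Y^N).
\]
(Playing these two effects of the helper's entropy against each other is the
method of Xie and Ulukus \cite[Section~4.1]{XU} for the Gaussian channel.)
Adding the two bounds and applying Fano's inequality gives
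\[
\big(1-2P_{\rm e}^{(N)}\big)\log M_1+H(W_1|Z^N)\le2N+2 .
\]
Every achievable pair therefore has $R_1+\Req\le2$. It also has $\Req\le R_1$,
since $H(W_1|Z^N)\le\log M_1$.

Next let $U_1=X_1$ be uniform, let $Q_1=X'$, and let $U_2=X_2$ have entropy
$r\in[0,1]$. From (\ref{eq:example}),
\begin{gather*}
R_1'=I(U_1;Z|U_2Q_1)=I(Q_1;Y|U_2)=I(Q_1;Z|U_2)=1,\qquad I(U_1U_2;Y)=2,\\
I(U_2;Y|Q_1)=I(U_2;Z|U_1)=r,\qquad I(U_2;Z|Q_1)=0 .
\end{gather*}
Hence $R_2'=r$, $\alpha=2$ and $\beta=r$. For $r=1$ the set $\mathcal C(\pi)$
contains $(2,1)$, which we have just shown is not achievable. The constraint
(\ref{eq:sum}) reads $R_1+r\le2$. Any pair in (\ref{eq:triangle}) has
$\Req\le1$, and Theorem~\ref{th:main}(i) with $r=\Req$ shows that it is
achievable. \QED

\end{document}
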